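# Approaching the Error Probability of Maximum-Likelihood Decoding over Multiple Insertion and Deletion Channels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of optimal decoding when a uniformly random word of length $n$ is sent over $t$ independent channels, as happens to a strand in DNA storage. The known exact algorithms take time exponential in $t$ or in $n$. We show that the posterior distribution of the word can be approximated, within expected total variation distance $\varepsilon$, in time polynomial in $n$, $t$ and $1/\varepsilon$. This gives a decoder whose failure probability is within $\varepsilon$ of that of the maximum-likelihood (ML) decoder. The result holds for every fixed deletion probability below 1, and also with uniform insertions and informative symmetric substitutions. The degree of the polynomial depends on the channel and the alphabet. Next, for a sufficiently small constant deletion probability and $t\le 2^{\sqrt n}$ deletion channels, we find the ML word itself with high probability, using a number of arithmetic operations that is nearly quadratic in $n$ and nearly linear in $t$. Lastly, for worst-case outputs of two deletion channels, it is NP-hard to approximate the maximum likelihood within $2^{n^{1-\varepsilon}}$.

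## I. Introduction

In *sequence reconstruction*, a decoder receives several noisy copies of a word and has to recover it. Levenshtein [2] studied adversarial noise. In *trace reconstruction* [3] the copies, called traces, come from independent deletion channels. Both models describe DNA storage, where each strand is read many times and the reads contain insertions, deletions and substitutions.

When the number of copies is given, the ML decoder has the smallest failure probability. Sabary, Yaakobi and Yucovich [1] estimated its error probability for two deletion channels and for two insertion channels. They asked about non-identical channels, more than two channels, and mixed errors, and about efficient algorithms for the ML decoder in each case. This paper addresses the algorithmic question.

The difficulty is that every channel has its own unknown alignment with the transmitted word. Srinivasavaradhan, Du, Diggavi and Fragouli [4] compute the posterior of each symbol from $t$ deletion channels in time $O(2^tn^{t+2})$, by following all the alignments together. The trellis for mixed errors in [5] is also exponential in $t$. Faster decoders appear in [5]–[7], but we know of no unconditional guarantee that one of them is close to optimal. For the ML word itself, [4] reports that no efficient method is known, following [8]. In [1] the cost for two channels is estimated to be quadratic, but the number of candidates to be compared can be exponential.

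Our main result is that the exponential dependence on $t$ can be removed for a random word, at every fixed noise level covered by the model of Section II. In time polynomial in $n$, $t$ and $1/\varepsilon$, we replace the likelihood by a lower bound that loses an expected fraction at most $\varepsilon$ at the transmitted word. This lower bound is a product of factors, each depending on $O(\log(nt/\varepsilon))$ consecutive symbols (Theorem 7).

The Viterbi and forward–backward algorithms can then be run with no alignments in their states. They attain the ML failure probability up to $\varepsilon$, and they approximate the symbolwise posteriors and sample the posterior (Theorem 8). This extends to the Varshamov–Tenengolts (VT) code, and to every code with a polynomial-size trellis that is used with a random offset. In particular, however many traces are needed to reconstruct a random word, a polynomial-time decoder needs no more, up to a loss of $1/n$ in success probability.

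Two further results concern the ML word over deletion channels. For a random word, a small enough constant deletion probability and $t\le2^{\sqrt n}$, we find it exactly with high probability (Theorem 13). For arbitrary outputs of $t\ge2$ channels, with $t$ fixed, its likelihood is NP-hard to approximate even within $2^{n^{1-\varepsilon}}$ (Theorem 16). So the quadratic estimate of [1] is essentially right for typical outputs at low noise, and fails in the worst case unless P = NP.

Section II gives the model and discusses related work. Section III collects basic facts about the likelihood. Section IV proves the main result. Sections V and VI treat the ML word for typical and for worst-case outputs. Section VII lists open problems.

## II. Definitions and Preliminaries

Words are over $\Sigma_q=\{0,\dots,q-1\}$, where $q\ge2$ is fixed, and $[n]=\{1,\dots,n\}$. A *factor* consists of consecutive symbols, and $\mathbf y_{(j,j']}=y_{j+1}\cdots y_{j'}$. An *embedding* of $\mathbf y$ in $\mathbf x$ is a set of positions of $\mathbf x$ that spells $\mathbf y$. The number of embeddings is $\mathsf{Emb}(\mathbf x;\mathbf y)$. The Levenshtein distance $d_L$ counts insertions and deletions.

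A *channel* is given by a distribution $\pi$ on *patterns* $(\iota,\delta)\in\{0,1,\dots\}\times\{0,1\}$ and a distribution $f$ on $\{0,1,\dots\}$. Each input symbol independently draws a pattern. The channel outputs $\iota$ independent uniform symbols, and then a *copy* of the input symbol if $\delta=1$. At the end it appends uniform symbols, whose number has law $f$.

The channel is *admissible* if $\Pr[\delta=1]>0$, both $\iota$ and $f$ have exponential tails, and the values of $\pi$ and $f$ are rationals computable in time polynomial in their arguments. With rational parameters, this covers the following channels and their combinations.

- The deletion channel $\mathsf{Del}(p)$, $p<1$, has the patterns $(0,0)$ and $(0,1)$.
- Uniform insertions, either at most one per gap as in [1] or geometrically many, are described by $\iota$ and $f$.
- Symmetric substitutions with error probability below $1-1/q$ are described by the pattern $(1,0)$.

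A word of length $n$ is sent over $t$ independent channels, which may differ, and the outputs are $\mathbf y_1,\dots,\mathbf y_t$. Running times may also depend polynomially on the total length of the outputs. The *likelihood* of $\mathbf x\in\Sigma_q^n$ is
$$P(\mathbf x)=\prod_{i=1}^t\Pr\{\mathbf y_i\text{ rec.}\mid \mathbf x\text{ trans.}\}.$$
The ML decoder $\mathcal D_{\mathsf{ML}}$ maximizes $P$ over the code. For deletion channels, $P$ is proportional to
$$F(\mathbf x)=\prod_{i=1}^t\mathsf{Emb}(\mathbf x;\mathbf y_i).$$

Let $\mathbf X$ be the transmitted word, which is uniform on $\Sigma_q^n$ unless stated otherwise. For a decoder $\mathcal D$, let $\mathsf{P_{fail}}(\mathcal D)$ be the probability that its output differs from $\mathbf X$. Let $\mathsf{P_{err}}(\mathcal D)$ be the expected Levenshtein distance between the two, divided by $n$. A *trellis* of a code is a layered deterministic automaton that accepts exactly the codewords.

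Most related work bounds the number of traces. For a random binary word and a fixed deletion probability, $\exp(O(\log^{1/3}n))$ traces suffice [9], this was improved in [10], and roughly $\log^{5/2}n$ are necessary [11]. For arbitrary words, quasipolynomial bounds on the number of traces [12] and on the time [13] are now known. Approximate reconstruction of a random word from few traces is studied in [14], [15]. These works do not attain the optimal failure probability for a given $t$, which is our goal.

We use several earlier ideas. Jeong and Pernice [16] proved that uniform inputs have a positive information rate over the binary deletion channel for every $p<1$. Lemma 4 is a version of their result for admissible channels, and we prove it directly. Comparing sums over blocks is the idea behind the tests in [9] and [16]. Passing from one finite scale to an exponential bound by fractional moments is standard for directed polymers [17]. Forms of Claim 1 appear in [18], [19].

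## III. The Likelihood of Multiple Channels

The first claim will show that a wrong alignment of an output with $\mathbf X$ fits no better than an alignment with an independent word.

**Claim 1.** *Let $a_1<\dots<a_m$ and $a'_1<\dots<a'_m$ be positions with $a_k\ne a'_k$ for all $k$. Then $\Pr[X_{a_k}=X_{a'_k}\text{ for all }k]=q^{-m}$.*

*Proof.* The map $a_k\mapsto a'_k$ is increasing and has no fixed point, so its orbits are strictly monotone. The $m$ equalities therefore form a union of disjoint paths. ∎

Given $L\le n$, split each $\mathbf x\in\Sigma_q^n$ into $K=\lfloor n/L\rfloor$ *blocks* $\mathbf b_1,\dots,\mathbf b_K$. All have length $L$, except that the last has length in $[L,2L)$. A *chain function* is a function of the form
$$\psi_1(\mathbf b_1)\prod_{k=2}^K\psi_k(\mathbf b_{k-1},\mathbf b_k),$$
where the $\psi_k$ are tables of nonnegative rationals.

**Claim 2.** *Given a chain function and a trellis of a code, one can maximize the function over the code in polynomial time. One can also compute the symbol marginals of the distribution on the code that is proportional to the function, and sample from it in expected polynomial time.*

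*Proof.* Run the Viterbi and forward–backward algorithms [20]. A state consists of the current block and the state of the trellis. ∎

Now fix one channel. Let $\Omega(\mathbf w,\mathbf z)$ be $q^{|\mathbf z|}$ times the probability that the symbols of $\mathbf w$ produce $\mathbf z$, not counting the appended symbols. Equivalently,
$$\Omega(\mathbf w,\mathbf z)=\sum\ \prod_{s=1}^{|\mathbf w|}\pi(\iota_s,\delta_s)\,q^{\delta_s},$$
where the sum is over the pattern sequences that have output length $|\mathbf z|$ and whose copies agree with $\mathbf z$. Clearly,
$$\Omega(\mathbf w\mathbf w',\mathbf z\mathbf z')\ge\Omega(\mathbf w,\mathbf z)\,\Omega(\mathbf w',\mathbf z').\tag{1}$$

The *pointer* after a prefix of the input is the number of output symbols that this prefix produced. For an output $\mathbf y$, put $T_{\mathbf b}(j,j')=\Omega(\mathbf b,\mathbf y_{(j,j']})$ when $0\le j\le j'\le|\mathbf y|$, and $T_{\mathbf b}(j,j')=0$ otherwise. With $j_0=0$,
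$$\Pr\{\mathbf y\text{ rec.}\mid\mathbf x\text{ trans.}\}=\sum_{j_1,\dots,j_K}q^{-|\mathbf y|}f(|\mathbf y|-j_K)\prod_{k=1}^KT_{\mathbf b_k}(j_{k-1},j_k).\tag{2}$$
Each summand is the joint probability of $\mathbf y$ and of the pointers at the ends of the blocks.

**Claim 3.** *Suppose that for every channel, every $k$ and every value $\mathbf b$ of the $k$th block, we have nonnegative rational vectors $u,v$ with $u(j)v(j')\le T_{\mathbf b}(j,j')$ for all $j,j'$. Replace each $T_{\mathbf b}(j,j')$ in (2) by $u(j)v(j')$, and multiply over the channels. The result is a chain function $\widetilde P$ with $\widetilde P\le P$.*

*Proof.* For $k<K$, the sum over $j_k$ becomes the inner product of the vector $v$ of block $k$ and the vector $u$ of block $k+1$. It depends only on these two blocks. A product of chain functions is a chain function. ∎

The size of the tables of $\widetilde P$ is thus governed by $q^L$, and it remains to find vectors $u,v$ that lose little when $L$ is logarithmic.

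## IV. Multiple Insertion, Deletion and Substitution Channels

We show that, given a block and the output, the pointers at the two ends of the block are almost independent. This supplies the vectors of Claim 3. The lemmas concern a single admissible channel, on which all constants may depend. We first show that a block explains its own output exponentially well.

**Lemma 4.** *There is $c>0$ such that the following holds for all large $h$. If $\mathbf B$ is uniform on $\Sigma_q^h$ and its symbols produce $\mathbf Z$, then $\Pr[\Omega(\mathbf B,\mathbf Z)<e^{ch}]\le e^{-ch}$.*

*Proof.* Write $\Omega_h=\Omega(\mathbf B,\mathbf Z)$. Given its length, $\mathbf Z$ is uniform. Hence, in nats,
$$\mathbb E\ln\Omega_h=I(\mathbf B;\mathbf Z)-H(|\mathbf Z|)\ge I(\mathbf B;\mathbf Z)-O(\log h).\tag{3}$$
We first find one length for which this is positive.

Let $h=s^3$, and cut $\mathbf B$ into $s$ parts $\mathbf B^{(1)},\dots,\mathbf B^{(s)}$ of length $w=s^2$. Let $\nu=\mathbb E[\iota+\delta]>0$. Put $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ on the other symbols. Fix $k$. Let $U$ be the sum of $\chi$ over $\mathbf B^{(k)}$. Let $V$ be the sum of $\chi$ over the positions of $\mathbf Z$ in the window $((k-1)w\nu,\,kw\nu]$.

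Given the patterns, the symbols of $\mathbf Z$ are independent and uniform. So $\mathbb EV^2\le w\nu+1$. Also, $\mathbb E[UV]$ equals $2/q$ times the expected number of symbols of $\mathbf B^{(k)}$ that are copied into the window. The pointer after $b$ symbols has mean $b\nu$ and variance $O(s^3)=o(w^2)$. By Chebyshev's inequality, each symbol in the middle half of $\mathbf B^{(k)}$ is copied into the window with probability $\Pr[\delta=1]-o(1)$. Thus $\mathbb E[UV]\ge c_1w$ for some $c_1>0$ and all large $s$.

Hoeffding's lemma gives $\ln\mathbb Ee^{\lambda U}\le\lambda^2w/2$. By the variational formula for relative entropy, every law $Q$ of $\mathbf B^{(k)}$ therefore satisfies $(\mathbb E_QU)^2\le2w\,D(Q\,\|\,\text{uniform})$. Apply this to the conditional law given $\mathbf Z$, and use the Cauchy–Schwarz inequality:
$$c_1^2w^2\le\mathbb E\big[\mathbb E[U\mid\mathbf Z]^2\big]\cdot\mathbb EV^2\le2w\,I(\mathbf B^{(k)};\mathbf Z)\,(w\nu+1).$$
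So $I(\mathbf B^{(k)};\mathbf Z)\ge c_2>0$ for every $k$. The parts are independent, hence $I(\mathbf B;\mathbf Z)\ge c_2s$. By (3), there is $h_0$ with $\mathbb E\ln\Omega_{h_0}>0$.

Next, $\Omega_h$ is at least the probability of the pattern sequence that occurred. Hence $\mathbb E\,\Omega_h^{-1/2}\le\big(\sum\sqrt{\pi(\iota,\delta)}\big)^h<\infty$. The function $\lambda\mapsto\mathbb E\,\Omega_{h_0}^{-\lambda}$ is thus finite on $[0,1/2]$, equals 1 at 0, and has a negative right derivative there. Choose $\lambda\in(0,1/2]$ at which its value is $\theta<1$. By (1) and independence, $\mathbb E\,\Omega_h^{-\lambda}=O(\theta^{h/h_0})$. Markov's inequality gives the lemma for small enough $c$. ∎

Fix a block index $k$. Let $\mathbf B$ be the $k$th block of $\mathbf X$, let $\mathbf Y$ be the whole output, and let $J,J'$ be the pointers at the two ends of $\mathbf B$. Let $\alpha(j)$ be the probability that the symbols before the block produce $j$ output symbols. Let $\beta(j')$ be the probability that the symbols after it, together with the appended symbols, produce $|\mathbf Y|-j'$ output symbols.

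The output of the symbols outside the block is uniform given its length. The conditional law of $(J,J')$ given $(\mathbf B,\mathbf Y)$ is therefore
$$\mu(j,j')=\Xi^{-1}\alpha(j)\,T_{\mathbf B}(j,j')\,\beta(j'),\tag{4}$$
where $\Xi$ normalizes. Let $\mu_1,\mu_2$ be its marginals, and put
$$D=\max_{j,j'}|\mu(j,j')-\mu_1(j)\mu_2(j')|.$$

**Lemma 5.** *For all large $L$, we have $\mathbb ED=O(ne^{-cL/8})$.*

*Proof.* Let $h=|\mathbf B|\ge L$. A *route* consists of a starting pointer and a pattern for each symbol of $\mathbf B$. It determines a pointer $g(s)$ after $s$ symbols of the block, for $0\le s\le h$. It *fits* if $g(h)\le|\mathbf Y|$ and all its copies agree with $\mathbf Y$. Give a route that fits the weight
$$\alpha(g(0))\,\beta(g(h))\prod_{s=1}^h\pi(\iota_s,\delta_s)\,q^{\delta_s},$$
and give all other routes weight zero. Given $(\mathbf B,\mathbf Y)$, the probability of each value of the true route is its weight divided by $\Xi$.

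Draw a second route independently from this conditional law. Say that the two routes *meet* if their pointers are equal for some $s\in\{0,\dots,h\}$. Exchanging their patterns after the first meeting is an involution on the pairs that meet, and it preserves the product of the weights. It also exchanges the two final pointers. The start of the first route and the end of the second have joint law $\mu_1\times\mu_2$. Consequently, $D$ is at most the conditional probability that the routes do not meet.

Let $W$ be the total weight of the routes that do not meet the true route. We have shown that $\mathbb ED\le\mathbb E[W/\Xi]$, and clearly $W\le\Xi$.

Condition on all the true patterns and on the number of appended symbols. Fix a route $g$ with $g(h)\le|\mathbf Y|$ that does not meet the true route. Each of its copies requires an equality $B_s=Y_{g(s)}$, and these output positions are strictly increasing. The symbol $Y_{g(s)}$ is either an independent uniform symbol or a copy of a symbol of $\mathbf X$. It is not the copy of $B_s$, because that copy, if it exists, sits at the true pointer after $s$ symbols. By Claim 1, the route fits with probability exactly $q^{-\sum_s\delta_s}$. Since $\beta\le1$, summing over routes gives
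$$\mathbb EW\le\sum_j\alpha(j)\Big(\sum_{\iota,\delta}\pi(\iota,\delta)\Big)^h=1.$$

Put $\xi=e^{-cL/4}$. Then $\Pr[W>1/\xi]\le\xi$. The variable $J$ has law $\alpha$ and mean $O(n)$, so
$$\Pr[\alpha(J)<\xi]\le\Pr[J\ge\xi^{-1/2}]+\xi(\xi^{-1/2}+1)=O(n\xi^{1/2}).$$
The same bound holds for $\beta(J')$. By Lemma 4, $T_{\mathbf B}(J,J')\ge\xi^{-4}$ except with probability $\xi^4$. Outside these four exceptional events,
$$\Xi\ge\alpha(J)\,T_{\mathbf B}(J,J')\,\beta(J')\ge\xi^{-2},$$
and so $W/\Xi\le\xi$. ∎

For any value of the block and any output, the quantities in (4) can be computed by dynamic programming in polynomial time. Fix a rational $\tau>0$. If $\Xi=0$ or $D>\tau^2$, put $u=v=0$. Otherwise, put
$$u(j)=\frac{\Xi\cdot(\mu_1(j)-\tau)_+}{\alpha(j)},\qquad v(j')=\frac{(\mu_2(j')-\tau)_+}{\beta(j')},$$
where $0/0=0$.

**Lemma 6.** *These vectors always satisfy $u(j)v(j')\le T_{\mathbf B}(j,j')$. Moreover, for all large $L$, the ratio $\rho_k=u(J)v(J')/T_{\mathbf B}(J,J')$ satisfies*
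$$\mathbb E[1-\rho_k]=O\big(n\tau+n\tau^{-2}e^{-cL/8}\big).$$

*Proof.* If $u(j)v(j')>0$, then $\mu_1(j),\mu_2(j')>\tau$ and $D\le\tau^2$. Hence
$$(\mu_1(j)-\tau)(\mu_2(j')-\tau)\le\mu_1(j)\mu_2(j')-\tau^2\le\mu(j,j').$$
By (4), this is the first assertion. When $D\le\tau^2$, we also have
$$\mathbb E[\rho_k\mid\mathbf B,\mathbf Y]=\sum_j(\mu_1(j)-\tau)_+\sum_{j'}(\mu_2(j')-\tau)_+\ge1-2\tau(|\mathbf Y|+1).$$
Now use $\mathbb E|\mathbf Y|=O(n)$, the bound $\Pr[D>\tau^2]\le\tau^{-2}\,\mathbb ED$, and Lemma 5. ∎

We can now prove the main result.

**Theorem 7.** *Fix $q$ and a finite set of admissible channels. Let a uniform word $\mathbf X\in\Sigma_q^n$ be sent over any $t$ known channels from this set, with repetitions allowed, and let $0<\varepsilon<1/2$. In time polynomial in $n$, $t$ and $1/\varepsilon$, a deterministic algorithm computes from the outputs a chain function $\widetilde P$, with blocks of length $O(\log(nt/\varepsilon))$, such that*
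$$\widetilde P(\mathbf x)\le P(\mathbf x)\ \text{ for all }\mathbf x,\qquad\mathbb E\left[1-\frac{\widetilde P(\mathbf X)}{P(\mathbf X)}\right]\le\varepsilon.$$

*Proof.* Let $\tau=1/\lceil C_1n^2t/\varepsilon\rceil$ and $L=\lceil C_2\ln(nt/\varepsilon)\rceil$. If $L>n$, tabulate $P$ as a function of a single block. Otherwise, compute $u,v$ for every channel, every $k$ and each of the at most $q^{2L}$ values of the block, and apply Claim 3. This takes polynomial time, and $\widetilde P\le P$.

Consider one channel. The summands of (2) are joint probabilities, so the replacement multiplies its likelihood at $\mathbf X$ by $\mathbb E[\prod_k\rho_k\mid\mathbf X,\mathbf Y]$. For numbers $a_i\in[0,1]$ we have $1-\prod a_i\le\sum(1-a_i)$. Apply this over the blocks and over the channels. By Lemma 6, the expected loss is
$$O\big(n^2t\,(\tau+\tau^{-2}e^{-cL/8})\big).$$
This is at most $\varepsilon$ if we choose first $C_1$ and then $C_2$ large enough. ∎

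The lower bound $\widetilde P$ does not depend on a code, so it can be used with one.

**Theorem 8.** *Take the channels of Theorem 7, and a code $\mathcal C\subseteq\Sigma_q^n$ given by a trellis of size $S$. Suppose that one of the following is transmitted:*

- *a uniform codeword, in which case let $\Gamma=q^n/|\mathcal C|$;*
- *a uniform codeword plus a uniform offset modulo $q$ that is known to the decoder, in which case let $\Gamma=1$ and average over the offset as well.*

*Then the following can be done in time polynomial in $n,t,S,\Gamma$ and $1/\varepsilon$, where sampling takes expected polynomial time.*

1. *Decode with failure probability at most $\mathsf{P_{fail}}(\mathcal D_{\mathsf{ML}})+\varepsilon$.*
2. *Compute the symbol marginals of, and sample from, a distribution whose expected total variation distance from the posterior is at most $\varepsilon$.*
3. *Decode with $\mathsf{P_{err}}\le2\,\mathsf{P_{err}}(\mathcal D)+2\varepsilon$ for every decoder $\mathcal D$.*

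*Proof.* Apply Theorem 7 with $\varepsilon/\Gamma$. In both cases, each word is transmitted with probability at most $\Gamma q^{-n}$. The loss $1-\widetilde P/P$ is nonnegative, so its expectation is at most $\varepsilon$.

Let $Q$ be the posterior given everything known to the decoder. Put $\widetilde Q=Q\widetilde P/P$ on the support of $Q$, and $\widetilde Q=0$ elsewhere. Let $\Delta=1-\sum_{\mathbf x}\widetilde Q(\mathbf x)$. Then $\widetilde Q\le Q$ and $\mathbb E\Delta\le\varepsilon$. On the possibly shifted code, $\widetilde Q$ is proportional to $\widetilde P$, so Claim 2 applies. If $\widetilde Q$ vanishes, then $\Delta=1$ and any codeword may be used.

A maximizer $\hat{\mathbf x}$ of $\widetilde Q$ satisfies $Q(\hat{\mathbf x})\ge\max\widetilde Q\ge\max Q-\Delta$, which gives part 1.

Both $Q$ and $\widetilde Q/(1-\Delta)$ dominate $\widetilde Q$. Their total variation distance is therefore at most $\Delta$, which gives part 2.

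For part 3, output the sample of part 2. An exact sample $\mathbf X'$ from $Q$ has the same conditional law as $\mathbf X$. By the triangle inequality, $\mathbb E\,d_L(\mathbf X,\mathbf X')\le2n\,\mathsf{P_{err}}(\mathcal D)$. Since $d_L\le2n$, using the approximate sample adds at most $2n\varepsilon$. ∎

For $\mathcal C=\Sigma_q^n$ we have $\Gamma=1$. The binary VT code with syndrome zero has $\Gamma\le n+1$ and a trellis with $n+1$ states per layer. Both are thus decoded in polynomial time without an offset.

## V. Multiple Deletion Channels

Theorem 8 need not locate the ML word when its posterior probability is below $\varepsilon$. In this section we find that word exactly, for deletion channels with a small deletion probability. The main step is to show that an ML word never concentrates the deletions of a channel in one place.

Fix $\gamma>0$. Choose $\zeta\in(0,2^{-15}]$ with $900\,\zeta\log_2(eq/\zeta)\le\gamma/2$, and put
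$$R=\lceil(e/\zeta)^{12}\rceil,\qquad\kappa=\frac{q^{-R}}{2R},\qquad\eta=\min\Big\{\frac{\zeta}{60},\frac{\kappa}{8}\Big\},\qquad p_0=\frac{\eta\,2^{-1/\eta}}{e}.$$
Let all deletion probabilities be at most $p_0$. Let $n$ be large, let $t\le2^{\sqrt n}$, and put $L=\lceil300\log_2(nt)\rceil$. Note that $L=o(n)$.

**Lemma 9.** *With probability at least $1-n^{-3}$, all of the following hold.*

- **(T1)** *There are no sequences as in Claim 1 with $m\ge L/25$, each contained in an interval of at most $1.02m$ positions, such that $X_{a_k}=X_{a'_k}$ for all $k$.*
- **(T2)** *For every $\ell$, every channel deletes at most $\eta(\ell+L)$ symbols from every interval of length $\ell$.*
- **(T3)** *The word $\mathbf X$ has at least $\kappa n$ disjoint constant factors of length $R$.*

*Proof.* Each sequence in (T1) has at most $n\binom{\lfloor1.02m\rfloor}{m}\le n2^{m/4}$ choices. By Claim 1, (T1) fails with probability at most $n^2\sum_{m\ge L/25}2^{-m/2}\le4n^{-4}$.

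A given channel and interval violate (T2) with probability at most $(ep_0/\eta)^{\eta(\ell+L)}=2^{-\ell-L}$. The union bound gives $nt2^{-L}$.

Property (T3) follows from the Chernoff bound for $\lfloor n/R\rfloor$ disjoint factors. ∎

Assume (T1)–(T3) from now on. In particular, $n-|\mathbf y_i|\le2\eta n$. Let $\phi_i(j)$ be the position of $\mathbf X$ from which the $j$th symbol of $\mathbf y_i$ came, with $\phi_i(0)=0$ and $\phi_i(|\mathbf y_i|+1)=n+1$. By (T2), for $j\le j'$,
$$j'-j\le\phi_i(j')-\phi_i(j)\le j'-j+2\eta(j'-j+L).\tag{5}$$

A *path* of a word $\mathbf w$ on $\mathbf y_i$ is a map $g:\{0,\dots,|\mathbf w|\}\to\{0,\dots,|\mathbf y_i|\}$ with increments 0 or 1, such that $w_b$ equals symbol number $g(b)$ of $\mathbf y_i$ whenever $g(b)>g(b-1)$. The other positions $b$ are *idle*. The *source* of the path is $\sigma(b)=\phi_i(g(b))$. The embeddings of $\mathbf y_i$ in $\mathbf w$ are the paths from 0 to $|\mathbf y_i|$.

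**Lemma 10.** *Let $|\mathbf w|=h\ge L/21$. Take two paths of $\mathbf w$, on the same output or on different outputs, each with at most $h/400$ idle positions. Then their sources agree at some position in $[h]$.*

*Proof.* There are $m\ge0.995h\ge L/25$ positions that are idle in neither path. On these positions both sources are strictly increasing, and they point to equal symbols of $\mathbf X$. By (5), each source ranges over an interval of at most $h+2\eta(h+L)\le1.02m$ positions. Now apply (T1). ∎

The next lemma says that a spare symbol can always be put to good use.

**Lemma 11.** *If $|\mathbf x|<n$ and $F(\mathbf x)>0$, then there is a word $\mathbf x^+$ of length $|\mathbf x|+1$ with $F(\mathbf x^+)>(e/\zeta)^{6t}F(\mathbf x)$.*

*Proof.* The word $\mathbf x$ is obtained from $\mathbf X$, through $\mathbf y_1$, by at most $4\eta n$ deletions and insertions. By (T3), it has at least $\kappa n/2$ disjoint constant factors of length $R$.

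For such a factor, let $r_i$ be the fraction of the embeddings of $\mathbf y_i$ that have an idle position in it. Every embedding has at most $2\eta n$ idle positions. Hence some factor has $\frac1t\sum_ir_i\le4\eta/\kappa\le1/2$. Lengthen this factor by one symbol.

An embedding that used the whole factor now gives $R+1$ embeddings. Every other embedding gives at least one, and all of these are distinct. So $\mathsf{Emb}(\mathbf x;\mathbf y_i)$ is multiplied by at least
$$r_i+(1-r_i)(R+1)\ge(R+1)^{1-r_i}.$$
The product over $i$ is at least $(R+1)^{t/2}>(e/\zeta)^{6t}$. ∎

Call a word *tame* if every embedding in it of every $\mathbf y_i$ has at most $\zeta|I|$ idle positions in every interval $I$ of length at least $L$.

**Lemma 12.** *Every maximizer $\mathbf x$ of $F$ over $\Sigma_q^n$ is tame.*

*Proof.* Suppose not. Let $\ell\ge L$ be the largest length for which some embedding $g$ of some output has more than $\zeta\ell$ idle positions in an interval $I_0$ of length $\ell$. Let $\sigma$ be the source of $g$. Since $2\eta<\zeta$, we have $\ell<n$. By maximality, every embedding has at most $\zeta|I|$ idle positions in every interval $I$ longer than $\ell$. It therefore has at most $2\zeta\ell$ in every interval of length at most $\ell$. We will replace a neighborhood of $I_0$ by a shorter factor of $\mathbf X$.

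Put $h=\lfloor\ell/20\rfloor\ge\ell/21$. If at least $\ell$ positions precede $I_0$, then the $\ell$ positions just before it contain an interval $(b,b+h]$ in which $g$ has at most $\zeta\ell/10$ idle positions. Otherwise, put $b=0$. In the same way, choose an interval $(b'-h,b']$ after $I_0$, or put $b'=n$. Then $I=(b,b']$ contains $I_0$, and $|I|\le3\ell$.

Let $\rho=\zeta\ell/10+4\eta\ell$. We claim that the source $\sigma'$ of every embedding of every output satisfies
$$\sigma'(b)\ge\sigma(b)-\rho,\qquad\sigma'(b')\le\sigma(b')+\rho.\tag{6}$$

The first inequality is trivial if $b=0$. Otherwise, since $2\zeta\ell\le h/400$, Lemma 10 gives $a\in(b,b+h]$ with $\sigma(a)=\sigma'(a)$. By (5),
$$\sigma(a)-\sigma(b)\ge a-b-\zeta\ell/10,\qquad\sigma'(a)-\sigma'(b)\le a-b+4\eta\ell.$$
Subtracting proves the first inequality. The second follows in the same way from a point of agreement in $(b'-h,b']$. If $b'=n$, it follows instead from $\sigma(n)\ge n-2\eta(1+L)$.

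Let $\mathbf z$ be the factor of $\mathbf X$ on the positions in $(\sigma(b)-\lfloor\rho\rfloor,\ \sigma(b')+\lfloor\rho\rfloor]\cap[n]$. By (6), whatever any embedding places in $I$ is a subsequence of $\mathbf z$. By (5),
$$|z|\le|I|-\zeta\ell+8\eta\ell+2\rho\le|I|-\zeta\ell/2.$$
Replace the factor of $\mathbf x$ on $I$ by $\mathbf z$. This gives a word $\mathbf x'$ of length $n-d$, where $d\ge\zeta\ell/2$.

Every embedding in $\mathbf x$ gives an embedding in $\mathbf x'$ that is unchanged outside the replaced factor. Two embeddings with the same image differ only in their idle positions in $I$, and each has at most $3\zeta\ell$ of these. So each image is obtained at most
$$\sum_{j\le3\zeta\ell}\binom{3\ell}{j}\le(e/\zeta)^{3\zeta\ell}\le(e/\zeta)^{6d}$$
times. Thus $F(\mathbf x')\ge(e/\zeta)^{-6dt}F(\mathbf x)>0$. Applying Lemma 11 $d$ times gives a word of length $n$ that is strictly better than $\mathbf x$, a contradiction. ∎

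**Theorem 13.** *For every $q\ge2$ and $\gamma>0$ there is $p_0>0$ with the following property. Let $n$ be large and $t\le2^{\sqrt n}$. Send a uniform word of $\Sigma_q^n$ over $t$ deletion channels, each with deletion probability at most $p_0$. A deterministic algorithm outputs a maximizer of the likelihood over $\Sigma_q^n$ with probability at least $1-n^{-3}$. It uses $O(n^2t\,(nt)^\gamma)$ arithmetic operations on integers of $O(nt)$ bits.*

*Proof.* A *placement* of $\mathbf w$ on $\mathbf y_i$ is a path with at most $\zeta|\mathbf w|$ idle positions. Two paths can change order only after a tie, so their pointwise maximum and minimum are paths. Each of these rises by at least the smaller of the two total rises. Hence, if placements exist, there is a highest one and a lowest one.

The highest placement matches symbols greedily from the largest starting pointer for which this gives a placement. The lowest is found in the same way backwards. Both are computed in $O(n|\mathbf w|)$ steps.

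For a block, Lemma 10 shows that these two placements have a common point $(s,g(s))$. Call the first such point the *anchor* of the block on $\mathbf y_i$. Every placement passes through it.

Let $\widetilde F(\mathbf x)$ be the product, over $i$, of the number of embeddings of $\mathbf y_i$ in $\mathbf x$ that pass through the anchors of all blocks. Set $\widetilde F(\mathbf x)=0$ if an anchor is missing, or if the concatenation of some two consecutive blocks has no placement on $\mathbf y_1$. Cutting the embeddings at the anchors shows that $\widetilde F$ is a chain function.

Clearly $\widetilde F\le F$. If $\mathbf x$ is tame, then its embeddings restrict to placements on all blocks and on all pairs of consecutive blocks, so $\widetilde F(\mathbf x)=F(\mathbf x)$. By Lemmas 9 and 12, with the stated probability, $\widetilde F$ and $F$ have the same maximizers.

It remains to count operations. A word with a placement on $\mathbf y_1$ is determined by its length, the starting pointer, and the idle positions with their symbols. Pairs of blocks have at most two possible lengths, both below $3L$. So only
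$$O\big(n(eq/\zeta)^{3\zeta L}\big)=O\big(n(nt)^{\gamma/2}\big)$$
pairs have to be listed. For each pair, the anchors and the embedding numbers between them cost $O(tnL)$ operations. The Viterbi algorithm then uses $O(n)$ operations per pair. All its values are at most $2^{nt}$. ∎

## VI. Two Deletion Channels in the Worst Case

We now show that some assumption on the outputs is necessary. The reduction is from independent set, and gives each vertex its own family of embeddings. Lyngsø and Pedersen [21] used one path per vertex in a similar way for general hidden Markov models. The notation of this section is independent of that of Section V.

Fix $t\ge2$. Let $G$ be a graph on $[M]$, with $M$ large, that has at least one edge and has independence number $\alpha$. Let $N=2M|E(G)|\le M^3$. Give each edge $\{v,v'\}$, where $v<v'$, its own $M$ indices $s\in[N]$, and put $c_{v,s}=-1$ and $c_{v',s}=1$ for these indices. All other $c_{v,s}$ are zero. For a vector $z$ of $N$ nonnegative integers, let
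$$\Phi(z)=\sum_{v=1}^M\ \prod_{s=1}^N\frac1{(z_s+c_{v,s})!},\qquad\text{where }\frac1{(-1)!}=0.$$

**Claim 14.** *We always have $\Phi(z)\le2\alpha$. There is $z\in\{0,1\}^N$ with exactly $N/2$ ones for which at least $\alpha$ terms of $\Phi(z)$ equal 1.*

*Proof.* Let $v<v'$ be adjacent. If the term of $v$ is nonzero, then $z_s\ge1$ on the $M$ indices of their edge, so the term of $v'$ is at most $2^{-M}$. The terms above $2^{-M}$ therefore belong to an independent set, and $\Phi(z)\le\alpha+M2^{-M}\le2\alpha$.

Conversely, take a largest independent set, and put $z_s=1$ when $c_{v,s}=-1$ for one of its vertices. Use the $N/2$ indices that belong to no edge to reach exactly $N/2$ ones. ∎

Let $\Delta=M^4$, $\kappa=M^{11}$ and $R=M^{30}$. Define two binary *segments*. The segment $\mathbf a_1$ begins and ends with a one. Its ones are indexed by the pairs $(v,s)$ with $v\in[M]$ and $0\le s\le N$, and the one $(v,s)$ is preceded by exactly
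$$sR+(v-1)\Delta+\sum_{1\le s'\le s}c_{v,s'}$$
zeros. The ones with the same $s$ form *cluster* $s$. The second segment is $\mathbf a_2=(10^R)^N1$. For an integer $r\ge1$, put
$$\mathbf y_i=0^{\kappa R}(\mathbf a_i0^{\kappa R})^r\quad(i=1,2),\qquad\mathbf y_3=\dots=\mathbf y_t=\mathbf y_1,\qquad n=|\mathbf y_1|+(r+1)\kappa+rN/2.$$
Replacing a symbol outside $\{0,1\}$ by 0 decreases no embedding number, so we consider only binary words $\mathbf x$.

To embed $\mathbf y_i$ in $\mathbf x$, first *select* the ones of $\mathbf x$ that are used. A run of $a$ zeros of $\mathbf y_i$ then faces $a+j$ zeros of $\mathbf x$. Call $j$ its *excess*, and give the run the weight
$$w_a(j)=\binom{a+j}{j}R^{-j}=\prod_{k=1}^j\frac{a+k}{kR},$$
with $w_a(j)=0$ for $j<0$. Let $E_i(\mathbf x)$ be the sum, over the selections, of the product of these weights. The excesses add up to the difference between the numbers of zeros in the two words. So if $\mathbf x\in\{0,1\}^n$ has $m$ more ones than $\mathbf y_1$, then
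$$F(\mathbf x)=\Lambda R^{-tm}E_1(\mathbf x)^{t-1}E_2(\mathbf x),\tag{7}$$
where $\Lambda$ is an explicit power of $R$ that does not depend on $\mathbf x$.

Put $\omega=\kappa^\kappa/\kappa!$. There are three kinds of runs, and the product formula for $w_a$ gives the following bounds as $M\to\infty$.

- A *short* run, inside a cluster, has $3\Delta/4\le a\le2\Delta$. Here $w_a(0)=1$, and $w_a(j)\le R^{-1/2}$ for $j\ge1$.
- A *medium* run has $R-M\Delta\le a\le R$. Here $w_a(j)=(1+o(1/N))/j!$ for $0\le j\le\Delta$, and $\sum_{j\ge\Delta/4}w_a(j)\le2^{-M}$.
- A *long* run has $a=\kappa R$. Here $w_a(j)\le2\omega$ for all $j$, and $w_a(j)\ge\omega/2$ for $\kappa\le j\le\kappa+2M\Delta$. Also, $\sum_{j\ge4\kappa}w_a(j)\le2^{-M}\omega$.

**Lemma 15.** *There is an absolute constant $C$ such that*
$$C^{-tr}\le\frac{\max_{\mathbf x\in\Sigma_q^n}F(\mathbf x)}{\Lambda\,\omega^{t(r+1)}\alpha^r}\le C^{tr}.$$

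*Proof.* For the lower bound, take $z$ from Claim 14. Obtain $\mathbf x$ from $\mathbf y_1$ by adding $\kappa$ zeros to each long run, and $z_s$ zeros to the $s$th medium run of each segment. Then $E_1(\mathbf x)\ge2^{-r}(\omega/2)^{r+1}$.

To embed $\mathbf y_2$, choose in each segment one of the $\alpha$ vertices $v$ of Claim 14, and select $(v,0),\dots,(v,N)$. The medium runs have excess $z_s+c_{v,s}\in\{0,1\}$. The long runs have excess in $[\kappa,\kappa+2M\Delta]$. Thus $E_2(\mathbf x)\ge\alpha^r2^{-r}(\omega/2)^{r+1}$, and (7) gives the lower bound.

For the upper bound, take any $\mathbf x$ with $F(\mathbf x)>0$. Let $H=rM(N+1)$ be the number of ones of $\mathbf y_1$. Fix a selection for $\mathbf y_1$ of largest weight. Call the selected ones *original*, and the other $m$ ones *extra*. The original ones inherit their indices, clusters and segments from $\mathbf y_1$.

Call a run of $\mathbf y_1$ *abnormal* if it is short with positive excess, or medium with excess at least $\Delta/4$. A segment of $\mathbf x$ is *clean* if it has no abnormal run. If there are $d$ abnormal runs, then
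$$E_1(\mathbf x)\le\binom{H+m}{m}2^r(2\omega)^{r+1}R^{-d/2}.\tag{8}$$

The *type* of a selection for $\mathbf y_2$ records two things:

- which ones of $\mathbf y_2$ are matched to which extra ones;
- which segments of $\mathbf y_2$ start at an original one outside the clean segments.

There are at most $\binom{H+m}{m}2^r$ types. Call a segment of $\mathbf y_2$ *exceptional* if it is involved in either record.

In a selection of nonzero weight, the starts of different segments of $\mathbf y_2$ are at least $\kappa R$ zeros apart. The runs of one segment of $\mathbf x$ that are not abnormal have fewer zeros than this in total. So any two starts at original ones of the same segment of $\mathbf x$ have an abnormal run between them. It follows that there are at most $m+2d$ exceptional segments.

Fix a type, and fix the selection up to some segment of $\mathbf y_2$. We bound the total weight of the choices for that segment, including the long run before it. Any two original ones are at least $3\Delta/4$ zeros apart, and at least $R/2$ apart if they lie in different clusters.

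The original ones that give the long run an excess in $[0,4\kappa)$ thus lie in one cluster, and the long run contributes at most $(2M+1)\omega$. At most one original one gives a medium run an excess in $[0,\Delta/2)$, so each medium run contributes at most $1+o(1/N)$. The same bounds hold when the type prescribes an extra one. Hence every segment contributes at most $3M\omega$.

Now suppose that the segment is not exceptional. The choices with a long excess of at least $4\kappa$, or with a medium excess of at least $\Delta/2$, contribute $O(MN2^{-M}\omega)=o(\omega)$. All remaining choices start in a single cluster of a clean segment of $\mathbf x$. Let $z_s<\Delta/4$ be the excesses of the medium runs of $\mathbf y_1$ in that segment.

From $(v,s-1)$, the one $(v,s)$ gives excess $z_s+c_{v,s}$. Every other original one gives an excess that is negative or at least $\Delta/2$. From cluster $N$, no original one gives an excess in $[0,\Delta/2)$. So the remaining choices have the form $(v,0),\dots,(v,N)$, and they contribute at most $(2+o(1))\,\omega\,\Phi(z)$. By Claim 14, the segment contributes at most $6\alpha\omega$.

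Multiplying over the segments and summing over the types, we get
$$E_2(\mathbf x)\le\binom{H+m}{m}2^r\cdot2\omega\,(6\alpha\omega)^rM^{m+2d}.\tag{9}$$
Finally,
$$\binom{H+m}{m}R^{-m/2}\le(1-R^{-1/2})^{-H-1}\le2^r,\qquad M^{m+2d}\le R^{(m+d)/2}.$$
Substituting (8) and (9) into (7) gives the upper bound. ∎

**Theorem 16.** *Fix $q\ge2$, $t\ge2$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm, given $n$ in unary and arbitrary outputs of $t$ deletion channels, always finds $\mathbf x\in\Sigma_q^n$ with $F(\mathbf x)\ge2^{-n^{1-\varepsilon}}\max F$.*

*Proof.* The construction has $n\le rM^{42}$. With $r=M^{\lceil42/\varepsilon\rceil}$, it has polynomial size and $n^{1-\varepsilon}\le r$. Given such a word $\mathbf x$, we can compute $F(\mathbf x)$ in polynomial time. By Lemma 15, this determines $\alpha$ within a factor that depends only on $t$. Approximating the independence number within any constant factor is NP-hard [22]. ∎

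The exponent $1-\varepsilon$ cannot be replaced by 1.

**Claim 17.** *For fixed $q$ and $t$, the maximum of $F$ can be approximated within $2^{O(n\log\log n/\log n)}$ in polynomial time.*

*Proof.* Take $L=\lceil\log_2n\rceil$. Splitting the embeddings at the ends of the blocks writes $F(\mathbf x)$ as a sum of at most $(2L)^{tK}$ nonzero products of embedding numbers. Dynamic programming over the $(n+1)^t$ tuples of pointers finds the largest such product over all $\mathbf x$, together with its word. ∎

## VII. Conclusion

For a random word and fixed admissible channels, the failure probability of the ML decoder can be approached in polynomial time for any number of channels. The result concerns complexity, and we do not claim a practical decoder: the degree of the polynomial in Theorem 7 is large, and the constant $p_0$ in Theorem 13 is extremely small. The following problems remain.

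1. Reduce the running time in Theorem 8 to nearly linear in the total length of the outputs.
2. Find the exact ML word with high probability for every $p<1$, and for channels with insertions and substitutions.
3. Remove the factor 2 from the Levenshtein guarantee in Theorem 8.
4. Determine which codes of rate below 1 can be decoded in this way without a random offset.
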